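# The Limiting Probability of Uniqueness for Kernel Methods with an Offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a regularized kernel method has a piecewise linear loss and an unpenalized offset, its solution need not be unique. We compute how often uniqueness fails on large random samples, at a fixed regularization parameter, for the hinge loss, the ε-insensitive loss and the pinball loss of rational level. For regression we assume a compact input space and a smooth positive conditional density, and allow any finite dimensional space of continuous offsets. For classification we assume smooth compactly supported densities, a smooth kernel and a regular margin, and allow offsets that are constant or depend on a categorical input. First, we find the joint limit law of the margin points, their coefficients and the dimension of the solution set. Second, we prove that the solution is unique with probability tending to one if and only if the offset space contains no integer-valued function that is determined, up to a factor, by its zeros. Finally, we show that for the standard Support Vector Machine the probability of non-uniqueness has a strictly positive limit, the reciprocal of a Fredholm determinant.

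**Keywords:** regularized kernel methods, offset space, uniqueness, support vector machines, determinantal point processes

## 1. Introduction

A regularized kernel method receives examples $z_i=(x_i,y_i)$, $i=1,\dots,n$, drawn independently from a distribution $\rho$, and returns the function $f+g$, where

$$
(f,g)\in\operatorname*{argmin}_{\mathcal H\times\mathcal B}\Big\{\frac1n\sum_{i=1}^nV\big(y_i,f(x_i)+g(x_i)\big)+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{1}
$$

Here $V$ is a convex loss, $\mathcal H$ is a reproducing kernel Hilbert space with kernel $K$, and $\mathcal B$ is a space of offsets. The penalty makes $f$ unique. For a piecewise linear loss, however, the optimal offsets form a polyhedron $\Pi_n$, which may contain more than one point.

For constant offsets, Burges and Crisp (2000) and De Vito et al. (2004) give tests that decide from a computed solution whether there are others. These tests do not say whether non-uniqueness is ever met in random data, or how it depends on the offset space. One might expect it to have probability zero for continuous data, as it does for the lasso (Tibshirani, 2013). This is false, and its probability can be computed from the minimizer of the regularized expected risk.

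We obtain three results, for fixed $\lambda$ and under the assumptions of Section 3. These cover any finite dimensional space of continuous offsets in regression, and offsets depending on a categorical input in classification with a regular margin.

The first result describes the solution on the scale $1/n$. The examples lying exactly on the margin converge to a determinantal point process. Their coefficients become uniform subject to one congruence for each integer-valued function in $\mathcal B$. The dimension of $\Pi_n$ is the number of these coefficients that land on an endpoint of their interval.

The second result says exactly which offset spaces give asymptotic uniqueness, and computes the expected dimension of $\Pi_n$. The criterion is arithmetic and involves neither $K$ nor $\lambda$. For regression on a connected input space it shows that the constants are the only offset space for which uniqueness fails. Adding further unpenalized functions therefore restores it.

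The third result concerns the Support Vector Machine with a constant offset:

$$
\lim_{n\to\infty}\mathbb P(\text{the solution is not unique})=\prod_j\frac{2\lambda}{2\lambda+\kappa_j}>0,
$$

where the $\kappa_j$ are the eigenvalues of the centered kernel on the population margin.

Section 2 reviews earlier work and Section 3 lists the assumptions. The limit law is stated and proved in Section 4. Section 5 derives the uniqueness criterion, and Section 6 treats Support Vector Machines. Two auxiliary facts are proved in the appendix.

## 2. The Results in Context

Our starting point is the quantitative representer theorem of De Vito et al. (2004), in which an offset space appears as a system of linear constraints on the coefficients. That paper characterizes uniqueness for strictly convex losses. For the hinge loss with constant offset it gives a condition on the numbers of support vectors, similar to those of Burges and Crisp (2000, 2003). These conditions are deterministic. Limit theorems for the estimator, such as those of Koo et al. (2008) and Hable (2012), work on the scale $n^{-1/2}$, where $\Pi_n$ looks like a point.

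The closest probabilistic work concerns linear quantile regression, that is, $\mathcal H=\{0\}$. Koenker and Bassett (1978) write the density of the estimator as a sum over the sets of exactly fitted examples, and our change of variables descends from theirs. Knight (2008) studies the limit law of the covariates of those examples. The squared determinant to which our density reduces in that case also appears in Portnoy (2012), under a non-lattice condition on all covariates but the intercept. We cannot impose such a condition, because lattice effects are the cause of non-uniqueness.

The point process that we obtain is an extended L-ensemble in the sense of Tremblay et al. (2021), whose determinant identities we use. Fanuel et al. (2020) employ these processes as sampling designs for semiparametric regression. Lemma 5 adapts the proximity argument of Cook et al. (1986). The last step of Section 4.5 is a form of the partition of unity by box splines (de Boor et al., 1993).

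## 3. Notation and Assumptions

Throughout, $\lambda>0$ is fixed, and $c,C$ denote positive constants independent of $n$.

### 3.1 Loss Functions

We consider three losses:

- the hinge loss $(1-yw)_+$, with $y=\pm1$;
- the insensitive loss $(|w-y|-\varepsilon_0)_+$, with $\varepsilon_0>0$;
- the pinball loss $(w-y)_+-\tau(w-y)$, where $\tau\in(0,1)$ is rational with denominator $q$.

For the first two we put $\tau=0$ and $q=1$. In each case the *slopes* of the linear pieces of $V(y,\cdot)$ lie in $(\mathbb Z-\tau)\cap[-1,1]$, and the slope increases by exactly $1$ at each kink.

### 3.2 Data and Hypothesis Spaces

The space $\mathcal B$ has finite dimension $m\ge1$. A basis identifies it with $\mathbb R^m$, so that $g(x)=e_x\cdot g$ with $e_x\in\mathbb R^m$. For $s=(f,g)$ in the Hilbert space $\mathcal H\times\mathbb R^m$ we write $s(x)=f(x)+g(x)=\langle s,\phi_x\rangle$, where $\phi_x=(K_x,e_x)$. We work in either of two settings.

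**(R) Regression.** The loss is the insensitive or the pinball loss. The input space $X$ is compact metric and is the support of the input marginal $\nu$. The kernel is continuous, possibly zero, and $\mathcal B\subset C(X)$. The output is integrable and has a conditional density $p(x,y)>0$, with $p$ and $\partial_yp$ continuous. We put $t=y$.

**(C) Classification.** The loss is the hinge loss. Inputs are $x=(a,t)\in X=\mathcal A\times\mathbb R^d$, where $\mathcal A$ is a finite set of categories, possibly a single one. For each $a$ and $y$, the measure $\rho$ has a compactly supported $C^1$ density $p$ in $t$. The map $t\mapsto K_{(a,t)}\in\mathcal H$ is $C^1$. The elements of $\mathcal B$ are functions of $a$. The margin is regular, as defined below.

To *slide* an example is to change only its coordinate $t$. In both settings this leaves $e_x$ unchanged. All inputs considered below lie in a fixed compact set.

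Let $s^\lambda=(f^\lambda,g^\lambda)$ minimize $\int V(y,s(x))\,d\rho+\lambda\|f\|^2$. The *residual* $r_s(z)$ is $s(x)$ minus the nearest kink of $V(y,\cdot)$. The *margin* is the compact set

$$M=\{z\in\operatorname{supp}\rho:\ r_{s^\lambda}(z)=0\}.$$

In (C) the margin is *regular* if $s^\lambda$ exists, $\nabla_ts^\lambda\ne0$ on $M$, and every category contains a point of $M$ where $p>0$.

In both settings $M$ is covered by finitely many *charts* $\Omega\times I$. In a chart, $z=(\omega,v)$, where $v$ is one component of $t$ and $\omega$ collects the other coordinates, so that $d\rho=p\,d\omega\,dv$. We take the charts so small that only one kink is relevant and the following holds for all $s$ near $s^\lambda$: the derivative $|\partial_vr_s|$ lies between $c$ and $C$, and $r_s(\omega,\cdot)$ has exactly one zero, at distance at least $c$ from the ends of $I$. The *margin measure* $\mu$ on $M$ is given in each chart by

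$$d\mu=\frac{p}{|\partial_vr_{s^\lambda}|}\,d\omega .$$

In (C) it is surface measure weighted by $p/|\nabla_ts^\lambda|$. For the pinball loss it is $p(x,s^\lambda(x))\,d\nu(x)$.

Outside any neighborhood of $M$, the function $|r_{s^\lambda}|$ is bounded below on the support of $\rho$. Hence, for $s$ near $s^\lambda$,

$$\rho(|r_s|\le h)\le Ch\qquad(h>0).\tag{2}$$

The minimizer $s^\lambda$ is unique. The penalty determines $f^\lambda$. In (R), where $s^\lambda$ exists by coercivity, the conditional risk is strictly convex. In (C) the risk on each category, as a function of an added constant, has a positive second derivative at zero, namely the $\mu$-mass of the category.

### 3.3 The Solution Set

By Theorem 2 of De Vito et al. (2004), $s=(f,g)$ solves Problem (1) if and only if there are $\alpha_i\in\partial V(y_i,s(x_i))$ with

$$2\lambda nf=-\sum_i\alpha_iK_{x_i},\qquad\sum_i\alpha_ie_{x_i}=0.\tag{3}$$

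With probability tending to one, $\Pi_n$ is nonempty and bounded (Lemma 4), and we disregard the complementary event. Let $N_n=\dim\Pi_n$, so that the solution is unique exactly when $N_n=0$.

The *selected* solution $\hat s$ is the one whose offset is lexicographically smallest. We put

$$E=\{i:r_{\hat s}(z_i)=0\},\qquad\Xi_n=\{z_i:i\in E\}.$$

For $j\in E$ we write $\alpha_j=\alpha_j^-+\beta_j$, where $\alpha_j^-$ is the slope to the left of the kink and $\beta_j\in[0,1]$.

Let $\Gamma$ be the closed subgroup of $\mathbb R^m$ generated by the vectors $e_x$, $x\in X$. These span $\mathbb R^m$, so $\mathbb R^m/\Gamma$ is compact. Reducing the second equation of (3) modulo $\Gamma$ gives

$$\sum_{j\in E}\beta_je_{x_j}\in\vartheta_n,\qquad\text{where }\ \vartheta_n=\tau\sum_{i=1}^ne_{x_i}+\Gamma.\tag{4}$$

The class $\vartheta_n$ belongs to the finite group $q^{-1}\Gamma/\Gamma$. It is zero for the hinge and insensitive losses.

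## 4. Limit Law of the Solution

We state the theorem, comment on it, and then give the proof.

### 4.1 Main Theorem

Given $k$ examples, let $\mathbf K$ be their kernel matrix and $G$ the $k\times m$ matrix with rows $e_{x_j}$. If $G$ has rank $m$, let the columns of $Q$ be an orthonormal basis of $\ker G^\top$, and put

$$D(z_1,\dots,z_k)=\det(G^\top G)\,\det\big(Q^\top\mathbf KQ/2\lambda\big).$$

Otherwise put $D=0$. Empty determinants equal $1$. When $G$ has rank $m$, an index $j$ is *essential* if some $g_j\in\mathcal B$ equals $1$ at $x_j$ and vanishes at the other $k-1$ points. Equivalently, the $j$th coordinate vanishes on $\ker G^\top$.

Let $\mathbf G$ be the Gram matrix of the basis of $\mathcal B$ in $L^2(\mu)$. Let $\Sigma$ be the compression of the integral operator of $K$ on $L^2(\mu)$ to the orthogonal complement of $\mathcal B$. Lemma 12 shows that

$$\mathcal Z:=\sum_{k\ge0}\frac1{k!}\int_{M^k}D\,d\mu^k=\det\mathbf G\;\det(I+\Sigma/2\lambda).\tag{5}$$

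Under our assumptions this number is finite and positive.

**Definition 1** *For $\vartheta\in\mathbb R^m/\Gamma$, let $\mathbf E_\vartheta$ denote expectation for the following triple $(\Xi,\beta,N)$.*

1. *The set $\Xi=\{z_1,\dots,z_k\}$ has law $\mathcal Z^{-1}\sum_kD\,d\mu^k/k!$.*
2. *Given $\Xi$, the vector $\beta$ is uniform on $\{\beta\in\mathbb R^k/\mathbb Z^k:G^\top\beta\in\vartheta\}$, which is a coset of a compact group.*
3. *$N$ is the number of indices with $\beta_j\equiv0\pmod1$.*

A *test function* is a bounded function $F(\Xi,\beta,N)$ which, for each $k$ and $N$, is continuous and symmetric in the $k$ pairs $(z_j,\beta_j\bmod1)$.

**Theorem 2** *Assume (R) or (C). For every test function $F$,*

$$\mathbb E\,F(\Xi_n,\beta,N_n)-\sum_\vartheta\mathbb P(\vartheta_n=\vartheta)\,\mathbf E_\vartheta F\longrightarrow0 .$$

*With probability tending to one, the coefficients in (3) are unique, every $j\in E$ with $\beta_j\in\{0,1\}$ is essential, and $N_n$ is the number of such indices. The sequence $n\operatorname{diam}\Pi_n$ is bounded in probability.*

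Two remarks may help. First, the law of the positions does not depend on the arithmetic of $\mathcal B$ or on $\vartheta$. Second, the coefficients are as random as the congruence (4) permits. That congruence can confine a coefficient to a finite set containing an endpoint of $[0,1]$, and this is how non-uniqueness acquires positive probability.

### 4.2 Proof of the Main Theorem

If the margin points are deleted and replaced by the linear term that they contribute to (3), the remaining examples have an open set of optimal offsets. We call this set a cell. A change of variables shows that the probability of a margin configuration is $D$ times an expected cell volume. We do not compute that volume. We show instead that it is asymptotically independent of the configuration, so that normalization determines it.

A cutoff keeps the volumes bounded. Choose $z_1^*,\dots,z_m^*\in M$, with $p>0$, whose vectors $e_x$ form a basis. Choose neighborhoods $U_l$ of these points, invariant under sliding, such that for some $c_0>0$ every $g\ne0$ has constant sign and satisfies $|g(x)|\ge c_0\|g\|$ on at least one $U_l$. A set $S$ of examples *$(L,T)$-pins* $s$ if each of the $2m$ slabs

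$$\{z\in U_l:\ 0<\pm\,n\,r_s(z)\le T\}$$

contains at least $L$ points of $S$. Let $T_S(s)$ be the least $T$ for which this holds with $L=1$, and let $\eta_S(s)=n\min_{z\in S}|r_s(z)|$. For a Lipschitz function $\chi:(0,\infty)^2\to[0,1]$ of compact support, extended by zero, put

$$\chi_S(s)=\chi\big(\eta_S(s),T_S(s)\big).$$

We write $\hat\chi$ for $\chi_S(\hat s)$ when $S$ is the sample with $\Xi_n$ removed.

**Proposition 3** *Given $\chi$, every subsequence has a further subsequence, and numbers $b_\vartheta\ge0$ for $\vartheta\in q^{-1}\Gamma/\Gamma$, such that for all $k$ and all test functions*

$$\mathbb E\big[\hat\chi F;\,|E|=k\big]\to\sum_\vartheta b_\vartheta\,\mathbf E_\vartheta\big[F;\,|\Xi|=k\big].$$

*Moreover, for each $k$, the probability that $|E|=k$ and the second assertion of Theorem 2 fails tends to zero.*

**Proof** [of Theorem 2] By Lemma 7 below, $|E|$ is bounded in probability. This gives the second assertion, and it lets us sum Proposition 3 over $k$:

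$$\mathbb E[\hat\chi F]\to\sum_\vartheta b_\vartheta\mathbf E_\vartheta F.$$

Taking for $F$ a continuous function of $G^\top\beta\bmod\Gamma$ and using (4), we find $b_\vartheta=\lim\mathbb E[\hat\chi;\vartheta_n=\vartheta]$.

Given $\epsilon>0$, Lemma 7 provides a $\chi$ with $\liminf\mathbb P(\hat\chi=1)\ge1-\epsilon$. Along the subsequence, the difference in the theorem is then at most $2\epsilon\sup|F|+o(1)$ in absolute value. Since $\epsilon$ and the initial subsequence are arbitrary, the first assertion follows. The bound on the diameter follows from Lemmas 6 and 7. ∎

### 4.3 Stability and Tightness

For a set $S$ of examples and a *force* $\phi=(u,\theta)\in\mathcal H\times\mathbb R^m$, let

$$J_{S,\phi}(s)=\sum_{z_i\in S}V(y_i,s(x_i))+\langle\phi,s\rangle+\lambda n\|f\|^2 .$$

Its minimizers are characterized by $\phi+\sum\alpha_i\phi_{x_i}+(2\lambda nf,0)=0$ with $\alpha_i\in\partial V(y_i,s(x_i))$. We denote the selected one by $s_{S,\phi}$. If $s$ and $s'$ are minimizers for $\phi$ and $\phi'$, subtracting their equations gives

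$$\sum_i(\alpha_i'-\alpha_i)\big(s'(x_i)-s(x_i)\big)+2\lambda n\|f'-f\|^2=\langle\phi-\phi',s'-s\rangle,\tag{6}$$

and every term on the left is nonnegative.

By convexity, being the selected minimizer is a local property. Thus, if $V(y,\cdot)$ has slope $\alpha$ near $s(x)$, then $s$ is selected for $S\cup\{z\}$ with no force if and only if $s=s_{S,\alpha\phi_x}$. We refer to this as *locality*.

**Lemma 4** *Fix $k$, $R$ and $\delta>0$. With probability $1-O(e^{-cn})$, a sample $S$ of size $n-k$ has the following property: for all $\|\phi\|\le R$, the functional $J_{S,\phi}$ has minimizers, and they all lie within $\delta$ of $s^\lambda$.*

**Proof** On the sphere $\|s-s^\lambda\|=\delta$ the population functional exceeds its minimum by a positive constant. Otherwise a minimizing sequence on the sphere would satisfy $f\to f^\lambda$ by strong convexity, and a limit point of its offsets would give a second minimizer.

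The ball of radius $\delta$ is a precompact set of functions in the uniform norm. By a finite net and Hoeffding's inequality, $J_{S,\phi}>J_{S,\phi}(s^\lambda)$ on the whole sphere, for all $\|\phi\|\le R$, with the stated probability. Convexity and weak compactness of the ball finish the proof. ∎

We call such a sample *tame*, always with $R$ large enough for the forces at hand. We may let $\delta=\delta_n$ tend to zero so slowly that tameness fails with probability $o(n^{-k})$.

**Lemma 5** *If $S$ is tame, $\alpha$ is a slope, and $z'$ is obtained by sliding $z$, then*

$$\|s_{S,\alpha\phi_x}-s_{S,\alpha\phi_{x'}}\|\le C|t-t'|/n.$$

**Proof** In (R) the two forces coincide. In (C) call the minimizers $s=(f,g)$ and $s'=(f',g')$. The forces have the same component $\theta$, so (6) gives $\|f'-f\|\le C|t-t'|/n$.

Suppose that $h=g'-g\ne0$. The offsets that vanish where $h$ does, and nowhere have the opposite sign, form a pointed polyhedral cone. Write $h$ as a sum of at most $m$ vectors on its extreme rays, and let $h_1$ be the longest. Since $\mathcal A$ is finite, only finitely many rays can occur. Hence $|h(x)|\ge|h_1(x)|\ge c\|h\|$ wherever $h_1(x)\ne0$.

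Assume that $c\|h\|>\max_i|f'(x_i)-f(x_i)|$. Then $s'(x_i)-s(x_i)$ has the sign of $h_1(x_i)$ whenever the latter is nonzero. By monotonicity of the slopes, the derivative of the first functional at $s$ in the direction $h_1$, plus that of the second at $s'$ in the direction $-h_1$, is at most zero. Both derivatives are nonnegative, so both vanish. By piecewise linearity, $g+\epsilon h_1$ and $g'-\epsilon h_1$ are then optimal offsets for small $\epsilon>0$. One of $\pm h_1$ is lexicographically negative, which contradicts selection. Thus $\|h\|\le C\|f'-f\|$. ∎

**Lemma 6** *Let $c_1=c_0/4$. Suppose that $s$ minimizes $J_{S,\phi}$ and is $(L,T)$-pinned by $S$, that $s'$ minimizes $J_{S,\phi'}$, and that $\|\phi-\phi'\|\le c_1L$. Then $n\|s'-s\|\le C(T+L)$.*

**Proof** Let $h=s'-s$ and suppose that $n\|h\|>C(T+L)$. By (6), $\|f'-f\|^2\le c_1\|h\|^2/(2\lambda C)$. For large $C$ the offset part of $h$ therefore dominates, and on some $U_l$ the function $h$ has constant sign and $|h(x)|\ge c_0\|h\|/2>T/n$. At least $L$ examples in $U_l$ then cross a kink between $s$ and $s'$. The left side of (6) is at least $Lc_0\|h\|/2$ and the right side is at most $Lc_0\|h\|/4$, a contradiction. ∎

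**Lemma 7** *The selected solution has the following properties.*

1. *For every $L$ and all large $T$, $\limsup_n\mathbb P(\hat s\text{ is not }(L,T)\text{-pinned by the sample})\le CL/T$.*
2. *$|E|$ is bounded in probability.*
3. *$\limsup_n\mathbb P(0<n|r_{\hat s}(z_i)|\le\eta\text{ for some }i)\le C\eta$.*

**Proof** Let $S$ consist of the first $n-1$ examples. We may assume that it is tame.

1. Fix a slab, say the one with index $l$ and sign $+$. Let $A$ be the event that this slab around the selected solution contains fewer than $L$ examples. Take a chart $\Omega\times I\subset U_l$ around $z_l^*$ on which $p\ge c$. Take an interval $I_0\subset I$ with $r_{s^\lambda}\ge c$ on $\Omega\times I_0$, and let $\alpha$ be the slope there. By Lemma 13, $\mathbb P(A)$ changes by $o(1)$ if the last example $z^0=(\omega,v^0)$ is drawn from $\rho$ conditioned on $\Omega\times I_0$. By locality the selected solution is then $s^0=s_{S,\alpha\phi_{x^0}}$.

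   Suppose that $A$ occurs, and slide $z^0$ to any $z=(\omega,v)$ with $T/3\le nr_{s^0}(z)\le2T/3$. These values of $v$ fill an interval of length at least $cT/n$. By Lemma 5, passing to $s^1=s_{S,\alpha\phi_x}$ changes the fitted values by at most $C/n$. For $T\ge12C$, it follows that $s^1$ is selected for $S\cup\{z\}$. It also follows that the window

   $$\{z'\in U_l:\ T/4\le nr_{s^1}(z')\le3T/4\}$$

   contains $z$ and at most $L$ examples in all. For an independent sample, exchangeability shows that the last example is in this situation with probability at most $L/n$. Hence $(cT/n)(\mathbb P(A)-o(1))\le L/n$.

2. Choose $L$ with $c_1L\ge\sup_x\|\phi_x\|$. If $n\in E$ and $\hat s$ is $(L,T)$-pinned, then it is pinned by $S$, and it minimizes $J_{S,\alpha_n\phi_{x_n}}$. By Lemma 6 it lies within $C(T+L)/n$ of $s_{S,0}$, which is independent of $z_n$. By (2) and symmetry, $\mathbb E[|E|;\hat s\text{ pinned}]\le C(T+L)+o(1)$. Now apply item 1.

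3. If $r_{\hat s}(z_n)\ne0$, then $\hat s=s_{S,\alpha\phi_{x_n}}$ for one of at most three slopes $\alpha$. Fix $\alpha$, a chart and $\omega$. By Lemma 5, the residual of $z=(\omega,v)$ with respect to $s_{S,\alpha\phi_x}$ is monotone in $v$, at a rate of at least $c-C/n$. So $0<n|r_{\hat s}(z_n)|\le\eta$ has probability at most $C\eta/n+o(1/n)$. Sum over the examples. ∎

### 4.4 The Volume of the Cells

For a vector $\sigma$ of slopes, one for each example in $S$, and for $u\in\mathcal H$, put

$$f_u^\sigma=-\frac1{2\lambda n}\Big(u+\sum_i\sigma_iK_{x_i}\Big),\qquad\zeta^\sigma=\sum_i\sigma_ie_{x_i}\in q^{-1}\Gamma .$$

We say that $s$ *has pattern* $\sigma$ if each $V(y_i,\cdot)$ has slope $\sigma_i$ near $s(x_i)$. If $(f_u^\sigma,g)$ has pattern $\sigma$, it minimizes $J_{S,(u,-\zeta^\sigma)}$.

Let $\chi^\sigma(s)=\chi_S(s)$ if $s$ has pattern $\sigma$, and $\chi^\sigma(s)=0$ otherwise. Because $\chi$ vanishes for small $\eta$, this is a Lipschitz function of the vector $(n(s(x_i)-y_i))_i$ in the maximum norm, uniformly in $n$. For large $n$ it is unaffected by examples that keep their slope and stay at a fixed distance from the kinks. We record the cell volumes in the measure

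$$\mathsf M_{S,u}=\sum_\sigma\Big(n^m\int_{\mathbb R^m}\chi^\sigma(f_u^\sigma,g)\,dg\Big)\,\delta_{\zeta^\sigma}.$$

**Lemma 8** *For every compact $\mathcal U\subset\mathcal H$ and every $R$, there is a constant $C$ such that, for all large $n$ and all $S$,*

$$\sum_{\sigma:\,|\zeta^\sigma|\le R}n^m\operatorname{vol}\{g:\chi^\sigma(f_u^\sigma,g)>0\text{ for some }u\in\mathcal U\}\le C.$$

**Proof** Replace $u$ by the nearest point of a fixed finite net of $\mathcal U$. If the net is fine enough, $(f_u^\sigma,g)$ still has pattern $\sigma$ and is $(1,T)$-pinned, with $T$ depending only on $\chi$. So it suffices to bound the volume of such pairs $(\sigma,g)$ for a single $u$.

For each $g$ at most one $\sigma$ qualifies, because $f_u^\sigma$ must minimize the strictly convex functional obtained by freezing $g$. Cover the ball $|\zeta|\le R$ by finitely many sets of diameter $c_1$. By Lemma 6, the offsets associated with any one of them lie in a set of diameter $C/n$. ∎

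In particular, the measures $\mathsf M_{S,u}$ are uniformly bounded on bounded sets. Let $\mathsf m_{n,k,u}=\mathbb E\,\mathsf M_{S,u}$ for a sample of size $n-k$.

**Lemma 9** *Every subsequence has a further subsequence, and a $\Gamma$-invariant Radon measure $\mathsf m$ on $q^{-1}\Gamma$, with the following property. For all $k$, $u$, inputs $x_1,\dots,x_k$ and slopes $\alpha_1,\dots,\alpha_k$, the translate of $\mathsf m_{n,k,u}$ by $\sum_j\alpha_je_{x_j}$ converges vaguely to $\mathsf m$.*

**Proof** We first show that $u$ does not matter. Fix $u$, $u'$, a nonnegative $\psi\in C_c(\mathbb R^m)$ and $\epsilon>0$. We have $\rho(M)=0$ and $\nabla_tr_{s^\lambda}\ne0$ on $M$. Hence there is a vector field $W$ in the coordinate $t$, as in Lemma 13, whose support has $\rho$-measure at most $\epsilon$, which is bounded independently of $\epsilon$, and which satisfies

$$\Big|\nabla_tr_{s^\lambda}\cdot W+\frac{u(x)-u'(x)}{2\lambda}\Big|\le\epsilon\quad\text{near }M.$$

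To construct it, solve the equation along $\nabla_tr_{s^\lambda}$, smooth the solution, and cut it off.

Let $\tilde S$ be obtained by sliding each $z_i$ by $W(z_i)/n$, and mark with a tilde the quantities computed from $\tilde S$. The vectors $\zeta^\sigma$ do not change. With probability tending to one, $S$ is tame and at most $2\epsilon n$ examples move. Then, for every $\sigma$,

$$\Big\|\tilde f_{u'}^\sigma-f_u^\sigma-\frac{u-u'}{2\lambda n}\Big\|\le\frac{C\epsilon}n .$$

Suppose that $s=(f_u^\sigma,g)$ contributes to $\mathsf M_{S,u}(\psi)$, and let $\tilde s=(\tilde f_{u'}^\sigma,g)$. Tameness gives $\|s-s^\lambda\|\le\delta_n$. For examples near $M$, therefore,

$$n\big(r_{\tilde s}(\tilde z_i)-r_s(z_i)\big)=\nabla_tr_{s^\lambda}(z_i)\cdot W(z_i)+\frac{u(x_i)-u'(x_i)}{2\lambda}+O(\epsilon)+o(1)=O(\epsilon).$$

The other examples stay far from the kinks. Thus $\tilde\chi^\sigma(\tilde s)\ge\chi^\sigma(s)-C\epsilon$, and Lemma 8 gives $\mathsf M_{\tilde S,u'}(\psi)\ge\mathsf M_{S,u}(\psi)-C\epsilon$. By Lemma 13 the laws of $S$ and $\tilde S$ are asymptotically equal in total variation. Taking expectations, letting $\epsilon\to0$ and exchanging $u$ and $u'$, we obtain

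$$\mathsf m_{n,k,u}(\psi)-\mathsf m_{n,k,u'}(\psi)\to0.$$

A diagonal argument now gives a subsequence along which $\mathsf m_{n,k,u}\to\mathsf m_k$ vaguely, for all $k$ and $u$.

Next let $z^0$ satisfy $p(z^0)>0$ and $r_{s^\lambda}(z^0)\ne0$, and let $\alpha$ be its slope at $s^\lambda$. If $S$ is tame and $z$ lies in a small neighborhood $U$ of $z^0$, then on a fixed bounded set $\mathsf M_{S\cup\{z\},0}$ is the translate of $\mathsf M_{S,\alpha K_x}$ by $\alpha e_x$. By Lemma 13 we may draw one example from $\rho(\cdot\mid U)$. Hence

$$\mathsf m_{k-1}(\psi)=\int\mathsf m_k\big(\psi(\cdot+\alpha e_x)\big)\,d\rho(z\mid U).$$

Shrinking $U$ shows that $\mathsf m_{k-1}$ is the translate of $\mathsf m_k$ by $\alpha e_{x^0}$.

Every vector $e_x$ occurs at a point of $M$ with $p>0$. Sliding this point to either side gives two choices of $z^0$ whose slopes differ by $1$. So each $\mathsf m_k$ is invariant under every $e_x$, and hence under $\Gamma$. All slopes are congruent modulo $1$, so the translation identity holds for every input and every slope. Take $\mathsf m=\mathsf m_0$. ∎

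### 4.5 The Change of Variables

**Proof** [of Proposition 3] We use the subsequence of Lemma 9. By symmetry the expectation equals $\binom nk\mathbb E[\hat\chi F;E=\{1,\dots,k\}]$. Let $S$ consist of the other $n-k$ examples. At a cost $o(1)$ we assume that $S$ is tame, so that $\hat s$ is within $\delta_n$ of $s^\lambda$ and $z_1,\dots,z_k$ are close to $M$.

By a partition of unity we may confine each $z_j=(\omega_j,v_j)$ to one chart. Fix $S$ and the $\omega_j$. This fixes $G$ and the left slopes $\alpha_j^-$. We may assume that $G$ has rank $m$. Otherwise some nonzero offset vanishes on $E$, the functional is locally constant along it, and $\hat s$ is not selected. Let $z_j^\lambda$ be the zero of $r_{s^\lambda}$ with coordinate $\omega_j$.

*Step 1: parametrization.* For a pattern $\sigma$ on $S$, let $\zeta=\zeta^\sigma+\sum_j\alpha_j^-e_{x_j}$. By (3), the solutions with margin set $\{1,\dots,k\}$ and pattern $\sigma$ are exactly the pairs

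$$s=(f_u^\sigma,g),\qquad u=\sum_{j\le k}(\alpha_j^-+\beta_j)K_{x_j},\qquad\beta\in[0,1]^k,\quad G^\top\beta=-\zeta,$$

that have pattern $\sigma$ and satisfy

$$r_s(\omega_j,v_j)=0,\qquad j=1,\dots,k.\tag{7}$$

We parametrize the affine space $G^\top\beta=-\zeta$ by $\gamma=Q^\top\beta$, which has norm at most $\sqrt k$ on the cube. Only values of $(\sigma,g)$ with $s=s^\lambda+o(1)$ are relevant. Since $s$ depends on $v$ with Lipschitz constant $O(1/n)$, the contraction principle and the implicit function theorem show that (7) has a unique solution $v=v^\sigma(\gamma,g)$. This solution is $C^1$, and $z_j=z_j^\lambda+o(1)$.

The derivative of the left side of (7) with respect to $v$ is $\operatorname{diag}(\partial_vr_{s^\lambda}(z_j^\lambda))+o(1)$. Its derivative with respect to $(\gamma,g)$ is $[-\mathbf KQ/(2\lambda n),\ G]$. Multiplying the latter by the orthogonal matrix $[Q,\ G(G^\top G)^{-1/2}]^\top$ makes it block triangular. Therefore

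$$\Big|\det\frac{\partial v}{\partial(\gamma,g)}\Big|=\frac{n^{m-k}\,D(z_1,\dots,z_k)\,(1+o(1))}{\sqrt{\det G^\top G}\ \prod_j|\partial_vr_{s^\lambda}(z_j^\lambda)|}.\tag{8}$$

*Step 2: selection and dimension.* By the area formula, the values of $v$ that arise from parameters with $D=0$ form a null set. So do those that arise with $\beta_j\in\{0,1\}$ for an inessential $j$, since such a $\beta_j$ is a nonconstant affine function of $\gamma$. We discard both sets. Then $Q^\top\mathbf KQ$ is invertible, so the solution determines $\beta$.

The derivative of the functional at $s$ in an offset direction $h$ is proportional to $\sum_{j\le k}\big(h(x_j)_+-\beta_jh(x_j)\big)$. It vanishes if and only if

- $h(x_j)=0$ where $0<\beta_j<1$;
- $h(x_j)\ge0$ where $\beta_j=1$;
- $h(x_j)\le0$ where $\beta_j=0$.

Near $g$, the set $\Pi_n-g$ is therefore the cone generated by the independent vectors $g_j$ with $\beta_j=1$ and $-g_j$ with $\beta_j=0$. So $N_n$ is the number $N(\beta)$ of integer coordinates of $\beta$. This proves the last claim of the proposition.

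The solution $s$ is selected exactly when all these generators are lexicographically positive. This means that $\beta\in\mathcal F$, where $\mathcal F$ is the product of the intervals $(0,1]$ for essential $j$ with $g_j$ lexicographically positive, and $[0,1)$ for all other $j$. The set $\mathcal F$ is a fundamental domain of $\mathbb Z^k$.

*Step 3: passage to the limit.* Almost every $v$ with $E=\{1,\dots,k\}$ now corresponds to exactly one triple $(\sigma,\gamma,g)$ with $\beta\in\mathcal F$ and pattern $\sigma$. The area formula and (8) give

$$
n^k\!\int\hat\chi F\,\mathbf 1_{E=\{1,\dots,k\}}\prod_jp(z_j)\,dv
=\Theta\sum_\sigma\int_{\beta\in\mathcal F}F(z^\lambda,\beta,N(\beta))\;n^m\!\int\chi^\sigma(f^\sigma_{u(\beta)},g)\,dg\,d\gamma+o(1).\tag{9}
$$

Here $u(\beta)$ is evaluated at $z^\lambda$, and

$$\Theta=\frac{D(z^\lambda)}{\sqrt{\det G^\top G}}\prod_j\frac{p(z_j^\lambda)}{|\partial_vr_{s^\lambda}(z_j^\lambda)|}.$$

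The factor $\Theta$ is bounded, the vectors $u$ range over a compact set, and $\zeta$ is bounded. Lemma 8 and the Lipschitz property of $\chi^\sigma$ therefore justify the error term. They also show that (9) is bounded uniformly in $S$ and the $\omega_j$.

Take a continuous partition of unity $(\pi_l)$ on the cube, of mesh $\epsilon$, and replace $u(\beta)$ by a constant $u_l$ on the support of $\pi_l$. For the same reasons this costs $O(\epsilon)$. The sum in (9) becomes a sum of integrals, against the translated measures $\mathsf M_{S,u_l}$, of the bounded, compactly supported functions

$$\psi_l(\zeta)=\int_{\beta\in\mathcal F,\ G^\top\beta=-\zeta}\pi_l(\beta)\,F(z^\lambda,\beta,N(\beta))\,d\gamma .$$

We claim that $\psi_l$, restricted to $q^{-1}\Gamma$, is continuous $\mathsf m$-almost everywhere. Inessential coordinates cause no discontinuity, by dominated convergence in $\gamma$. An essential coordinate equals $-\zeta\cdot g_j$. The group $q^{-1}\Gamma$ is a discrete union of parallel affine subspaces, on each of which $\mathsf m$ is a multiple of Lebesgue measure. On each subspace, $\zeta\cdot g_j$ is either constant or has null level sets. This proves the claim.

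All our measures are carried by $q^{-1}\Gamma$, so Lemma 9 applies to $\psi_l$. We take the expectation over $S$, let $n\to\infty$ and then $\epsilon\to0$, and integrate over the $\omega_j$ by dominated convergence. The limit is

$$\frac1{k!}\int_{M^k}D(z)\int\mathsf m(d\zeta)\int_{\beta\in\mathcal F,\ G^\top\beta=-\zeta}\frac{F\,d\gamma}{\sqrt{\det G^\top G}}\;d\mu^k(z).\tag{10}$$

*Step 4: identification.* Let $\mathsf h_\vartheta$ be the translate to the coset $\vartheta$ of Haar measure on $\Gamma$, normalized so that its average over $\vartheta\in\mathbb R^m/\Gamma$ is Lebesgue measure. By invariance, $\mathsf m=\mathcal Z^{-1}\sum_\vartheta b_\vartheta\mathsf h_{-\vartheta}$ for some $b_\vartheta\ge0$. Consider on $\mathbb R^k$ the measure

$$\mathsf n_\vartheta(A)=\int\mathsf h_\vartheta(d\zeta)\int_{\beta\in A,\ G^\top\beta=\zeta}\frac{d\gamma}{\sqrt{\det G^\top G}} .$$

It is a translate of a Haar measure of the group $\{\beta:G^\top\beta\in\Gamma\}$, which contains $\mathbb Z^k$. Its mass on a fundamental domain of $\mathbb Z^k$ therefore depends neither on the domain nor on $\vartheta$. The average of $\mathsf n_\vartheta$ over $\mathbb R^m/\Gamma$ is Lebesgue measure, so this mass is $1$.

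Thus $\mathsf n_\vartheta$ restricted to $\mathcal F$ is the uniform law of Definition 1, and (10) equals $\sum_\vartheta b_\vartheta\mathbf E_\vartheta[F;|\Xi|=k]$. ∎

## 5. Uniqueness and the Offset Space

We now turn the limit law into a condition that can be checked on $\mathcal B$ before any data are seen.

### 5.1 Main Theorem

A nonzero $g\in\mathcal B$ is *minimal* if every element of $\mathcal B$ that vanishes $\rho$-almost everywhere on $\{g=0\}$ is a multiple of $g$. It is *primitive* if its values are integers with greatest common divisor $1$. Let $\mathcal E$ contain one function from each pair $\pm g$ of minimal primitive functions.

For a primitive $g$, complete it to a basis $g,h_2,\dots,h_m$ and compute $\mathcal Z$ in this basis. Let $\mathcal Z_g$ be the sum in (5) for the functions $h_2,\dots,h_m$ and the restriction of $\mu$ to $\{g=0\}$. Put

$$P_g=\|g\|_{L^1(\mu)}\,\mathcal Z_g/\mathcal Z .$$

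**Theorem 10** *Assume (R) or (C).*

1. *If $\mathcal B$ contains no integer-valued minimal function, the solution of Problem (1) is unique with probability tending to one.*
2. *If it contains one, the probability that the solution is not unique tends to a positive limit as $n\to\infty$ through the multiples of $q$. For the hinge and insensitive losses this means through all integers.*
3. *In either case,*

$$\mathbb E\dim\Pi_n-\sum_{g\in\mathcal E}P_g\;\mathbb P\Big(\tau\sum_{i=1}^ng(x_i)\in\mathbb Z\Big)\longrightarrow0 .$$

The kernel and the regularization parameter affect the size of the limiting probability, but not whether it vanishes.

### 5.2 Proof

We compute $\mathbf E_\vartheta N$. Given $\Xi$, an inessential coordinate of $\beta$ is uniform on the circle and does not contribute. An essential coordinate is $\beta_j=(G^\top\beta)\cdot g_j$. It is uniform on a coset of the closed subgroup $(\Gamma\cdot g_j)/\mathbb Z$ of the circle.

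If this subgroup is the whole circle, $j$ does not contribute. Otherwise $\Gamma\cdot g_j=h^{-1}\mathbb Z$ for a positive integer $h$. This happens exactly when $g=hg_j$ is primitive, and then $h=|g(x_j)|$. In that case $\beta_j\equiv0$ has probability $1/h$ if $\vartheta\cdot g\subset\mathbb Z$, and probability zero otherwise.

We therefore sum, over primitive $g$ up to sign with $\vartheta\cdot g\subset\mathbb Z$, the expectation of $1/|g(x_j)|$ on the event that $z_j$ is the only point of $\Xi$ where $g\ne0$. On this event the $j$th coordinate vanishes on $\ker G^\top$. By the Cauchy–Binet formula, $D$ is then $g(x_j)^2$ times the corresponding function of the other points for $h_2,\dots,h_m$. Integration shows that the expectation is $P_g$.

By Lemma 12, $\mathcal Z_g>0$ exactly when $h_2,\dots,h_m$ are linearly independent in $L^2(\mu|_{\{g=0\}})$. The distributions of $e_x$ under $\mu$ and $\rho$ have the same null sets, so this says that $g$ is minimal. Hence

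$$\mathbf E_\vartheta N=\sum_{g\in\mathcal E}P_g\,\mathbf 1\{\vartheta\cdot g\subset\mathbb Z\},\qquad\text{with all }P_g>0 .$$

Since $N\le m$ almost surely and $N_n\le m$, Theorem 2 gives items 1 and 3.

For item 2, observe that $\vartheta_n$ is a random walk on a finite abelian group annihilated by $q$. Subtract from every step a fixed value that has positive probability. This does not change the position at times divisible by $q$. The new walk is aperiodic, so it converges to the uniform law on a subgroup. Along the multiples of $q$, therefore, $\vartheta_n$ has a limit law that charges $0$. By Theorem 2, $\mathbb P(N_n\ge1)$ converges, and the limit is positive because $\mathbf E_0N>0$. ∎

### 5.3 Examples

**Example 1** In (R), let $X$ be connected. Integer-valued continuous functions are then constant, and a nonzero constant is minimal only if $m=1$. So the solution is asymptotically unique for every offset space except the space of constants.

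**Example 2** Consider the least absolute deviation line, with $\mathcal H=\{0\}$, $\mathcal B=\operatorname{span}\{1,x\}$ and $\tau=1/2$. Let $x$ be uniform on $\{1,\dots,J\}$, with $J\ge2$. Let $y$ be affine in $x$ plus independent noise, with (R) satisfied.

Then $\mathcal E$ consists of the functions $x-a$, $a=1,\dots,J$. The measure $\mu$ is uniform, and its scale cancels in $P_g$, so we take it to be counting measure. We find $\mathcal Z=J^2(J^2-1)/12$, $\mathcal Z_g=1$ and $\sum_a\|x-a\|_{L^1}=(J^3-J)/3$. Each parity condition has limiting probability $1/2$. Therefore

$$\mathbb E\dim\Pi_n\to2/J.$$

## 6. Support Vector Machines

We finally take $\mathcal B$ to be the constants. The nonzero eigenvalues $\kappa_j$ of $\Sigma$ are then those of the operator

$$\int_M(K_x-\bar K)\otimes(K_x-\bar K)\,d\mu,\qquad\bar K=\frac1{\mu(M)}\int_MK_x\,d\mu .$$

An example is a *free support vector* if it lies on the margin and $0<\beta_j<1$. For the hinge loss this says that its dual coefficient is strictly inside the box constraints.

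**Corollary 11** *Assume (R) or (C), with constant offsets. For the hinge and insensitive losses,*

$$\mathbb P(\text{the solution is not unique})\longrightarrow\frac1{\det(I+\Sigma/2\lambda)}=\prod_j\frac{2\lambda}{2\lambda+\kappa_j}>0 .$$

*For the pinball loss the same limit holds along the $n$ with $n\tau\in\mathbb Z$, and the limit is zero along the other $n$. With probability tending to one, uniqueness fails exactly when there is no free support vector.*

**Proof** Here $\mathcal E=\{1\}$, $\mathcal Z_1=1$ and $\mathcal Z=\mu(M)\det(I+\Sigma/2\lambda)$. Since $N_n\in\{0,1\}$, item 3 of Theorem 10 gives the limits. An essential index exists only if $|E|=1$, so the last claim follows from the second assertion of Theorem 2. ∎

The usual way of computing the offset reads it from a free support vector. The corollary gives the limiting probability that this cannot be done.

**Example 3** Take the linear kernel on the real line, with equally likely classes. Suppose that in each class $yx$ has the same compactly supported $C^1$ density, equal to $A\,t_+^2$ for $t\le1$.

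For small $\lambda$ the population solution is $s^\lambda(x)=x/b$, where $2\lambda=Ab^5/4$ and $b<1$. The margin consists of the inputs $\pm b$, each of $\mu$-mass $Ab^3/2$. The only nonzero eigenvalue is $\kappa_1=Ab^5=8\lambda$. So for every sufficiently small $\lambda$, the probability that the solution is not unique tends to $1/5$.

## 7. Conclusion

In the settings (R) and (C), uniqueness is governed by two things. The integer-valued offsets decide whether it fails with positive limiting probability, and the kernel on the population margin determines that probability. The ambiguity has size at most of order $1/n$, so it concerns the structure and computation of the solution and does not affect its limiting risk.

The proofs keep $\lambda$ fixed. They do not cover irrational pinball levels, or classification with an irregular margin or with offsets that vary with the continuous inputs.

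## Appendix A. Two Auxiliary Facts

**Lemma 12** *Formula (5) holds for every finite measure on $M$ and every finite, possibly empty, list of continuous offsets.*

**Proof** If the offsets are linearly dependent in $L^2(\mu)$, both sides vanish. Otherwise, $D$ is unchanged when $K$ is replaced by the kernel $\tilde K$ of $\Sigma$, because $Q^\top G=0$. In the orthonormal basis used for (8), one sees that $D$ is the coefficient of $b^m$ in $\det(\tilde{\mathbf K}/2\lambda+bGG^\top)$, a polynomial with nonnegative coefficients.

The operator with kernel $e_x\cdot e_{x'}$ has range $\mathcal B$, on which $\Sigma$ vanishes, and its nonzero eigenvalues are those of $\mathbf G$. Fredholm's expansion therefore gives

$$\sum_k\frac1{k!}\int\det(\tilde{\mathbf K}/2\lambda+bGG^\top)\,d\mu^k=\det(I+b\mathbf G)\det(I+\Sigma/2\lambda).$$

Compare the coefficients of $b^m$. ∎

**Lemma 13** *Fix $k$. Each of the following operations changes the law of an unordered sample of size $n-k$ by $o(1)$ in total variation.*

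1. *Drawing one of the examples from $\rho(\cdot\mid U)$, where $U$ is fixed and $\rho(U)>0$.*
2. *Sliding every example by $W(z)/n$, where $W$ has compact support and $W$ and $D_tW$ are continuous.*

**Proof** In the first case the likelihood ratio is the fraction of examples in $U$ divided by $\rho(U)$, which tends to $1$ in $L^1$.

In the second case the new density $p_n$ equals $p$ outside a fixed compact set, and $|p_n-p|\le C/n$. Where $p>0$,

$$n(\sqrt{p_n}-\sqrt p)^2\le\min\{C,\ C^2/(np)\}\to0 .$$

Where $p=0$ we have $\nabla_tp=0$, so $np_n\to0$. By dominated convergence, the squared Hellinger distance for one example is $o(1/n)$. For the whole sample it is therefore $o(1)$. ∎
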